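# Inferring underdamped dynamics in a finite basis at a small fixed time step: consistency and the cost of large measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underdamped Langevin Inference reconstructs force and noise fields from sampled positions, but leaves a bias that longer recordings do not reduce. We remove this bias floor. We assume that the smooth force and the non-degenerate, possibly multiplicative noise lie in a known compact, finite-dimensional family of rapidly mixing models. The frame interval Δ is fixed, below a threshold that depends only on the family. For centred, conditionally independent measurement errors of unknown law and any variance Λ, a fit of finitely many position correlations has mean squared error at most $C(1+\Lambda\Delta)^m/\tau$ on a trajectory of duration τ. Here $m$ is the order of correlation needed to determine the coefficients. Near an interior point of the family, no estimator achieves a smaller exponent, provided the noise field is known, or the noise field and all derivatives of both fields are bounded. For a Duffing oscillator near its harmonic limit, the optimal exponent is four.

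---

Tracking experiments on cells, animals and inertial particles record positions, while the equation of motion involves velocities and accelerations. Finite differences couple these quantities to the dynamical noise and amplify localization errors. Brückner, Ronceray and Broedersz [1] cancelled the leading effects in their Underdamped Langevin Inference (ULI). As clarified by Low [2], the remaining bias is $O(\Delta,\Lambda/\Delta^2)$. The errors must therefore be small compared with the displacement per frame, and the inference error saturates on long trajectories.

Most rigorous alternatives let the frame interval shrink as the record grows. This applies to estimators based on error-free positions [3], to high-order schemes for fully observed states [4], and to noise-robust methods that observe every coordinate [5]. Estimating functions [6] and hidden Markov likelihoods [7] work at a fixed interval, but leave open whether the data identify a given non-linear model. We know of no result for general non-linear underdamped families that gives consistency at a fixed interval under unknown errors, or the optimal dependence on large errors.

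Here, we establish both. Errors as large as $|\eta|\sim\Delta^{-1/2}$ change our error bound only by a constant factor, whereas ULI requires $|\eta|\lesssim|v|\Delta$. Beyond this scale the cost is a power of ΛΔ, whose exponent we determine.

Let $z=(x,v)\in\mathbb R^{2d}$ be a stationary solution of the Itô equation
$$\dot x=v,\qquad \dot v=F_\theta(x,v)+\sigma_\theta(x,v)\,\xi(t),\tag{1}$$
where ξ is standard white noise and $\sigma_\theta=a_\theta^{1/2}$. The fields $F_\theta$ and $a_\theta$ are expanded in a finite basis: the map $\theta\mapsto(F_\theta,a_\theta)$ is affine and injective. The coefficients range over a compact convex set Θ with non-empty interior. We write $P_t^\theta$ for the transition semigroup.

Put $w(z)=e^{|z|}$. If the fields are polynomials, one may take $w(z)=1+|z|$ instead. Let $\mathcal P$ be the space of smooth functions whose derivatives of each order, including zero, are $O(w^p)$ for some $p$. We assume the following throughout, uniformly in θ.

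- **(A1)** The entries of $F_\theta$ and $a_\theta$ lie in $\mathcal P$, and $a_\theta\ge cI$ for some $c>0$.
- **(A2)** The process does not explode, and its stationary law satisfies $\pi_\theta(w^p)\le C_p$ for all $p$. For every $p$ there are $p',C$ such that
$$|P_t^\theta f(z)-\pi_\theta(f)|\le C(1+t)^{-p}w(z)^{p'}\quad\text{whenever } |f|\le w^p .$$

These conditions hold, for example, for a stable linear force plus Fourier modes or Gaussian kernels, with bounded non-degenerate multiplicative noise in the same basis. They also hold for Duffing oscillators (Supplement, Sec. 4.1).

The data are $y_j=x(j\Delta)+\eta_j$ for $1\le j\le\tau/\Delta$.

- **(E)** Given the trajectory, each component of $\eta_j$ has mean zero and variance at most Λ. The errors in two sets of frames at least $r$ apart are conditionally independent.

Independent errors correspond to $r=1$. The error law is unknown and may vary with time and with the state. We measure the strength of the errors by
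$$D=r\Lambda\Delta .$$

**Removing the discretization bias –** We avoid derivatives of the signal and use position correlations of order $l$,
$$M(t_1,\dots,t_l;\theta)=\mathbb E_\theta\big[x_{\mu_1}(t_1)\cdots x_{\mu_l}(t_l)\big].\tag{2}$$

**Proposition 1.** *There are a finite list $T(\theta)$ of correlations (2), each taken at distinct times $0=t_1<\dots<t_l$, and a constant $c_0>0$, such that*
$$|T(\theta)-T(\theta')|\ge c_0|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).\tag{3}$$

Let $m_\Theta$ be the least $m$ for which such a list exists with all orders at most $m$, and fix such a list. Choose a small averaging time $\Delta_0$, and put $b=\lfloor\Delta_0/\Delta\rfloor$. For each entry of the list, form
$$\bar y_j=\frac1b\sum_{i=0}^{b-1}y_{j+i},\qquad U_j=\prod_{i=1}^l\big(\bar y_{j+\lfloor t_i/\Delta\rfloor}\big)_{\mu_i}.\tag{4}$$
Let $\hat T$ collect the averages of $U_j$ along the record. Let $T_\Delta(\theta)$ be their exact expectations for error-free data from (1). Our estimator is
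$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}|\hat T-T_\Delta(\theta)|.\tag{5}$$
Data and model are sampled in the same way, so discreteness introduces no approximation. This is the principle of indirect inference [8]. The local averages in (4) are a form of pre-averaging [9].

**Measurement errors of arbitrary size –** The factors of $U_j$ use separate frames. Hence the errors drop out of its mean exactly.

**Theorem 1.** *Under (A1) and (A2), there are $\Delta_0\in(0,1]$ and $C$, depending only on the family, with the following property. For all errors satisfying (E) with $r\Delta\le\Delta_0$, all Λ and all τ,*
$$\sup_{\theta\in\Theta}\mathbb E_\theta|\hat\theta-\theta|^2\le C\,\frac{(1+D)^{m_\Theta}}{\tau}.\tag{6}$$

The bound covers the force and noise coefficients together. It needs no relation between τ, Δ and Λ, and the estimator uses neither Λ nor $r$. Some restriction on Δ is necessary: Sec. 4.3 gives an admissible family in which two models produce identically distributed frames at a larger interval.

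**The limit set by large errors –** For a unit vector $u$, let $m(\theta,u)$ be the lowest order of a correlation (2) with non-zero derivative at θ along $u$. Put $m(\theta)=\max_u m(\theta,u)$. For independent $\mathcal N(0,\Lambda I)$ errors, so that $D=\Lambda\Delta$, define the minimax risk on $B\subset\Theta$ by
$$\mathcal R_\tau(B)=\inf_{\tilde\theta}\sup_{\theta\in B}\mathbb E_\theta|\tilde\theta-\theta|^2 .$$
The infimum runs over all estimators, including those that know the error law.

**Theorem 2.** *Assume (A1), (A2) and $\Delta\le1$. Let $B\subset\Theta$ contain a segment starting at θ in the direction $u$. Suppose that either*

*(i) the noise field does not change along $u$, or*

*(ii) the noise fields of the family are bounded, as are all derivatives of positive order of the force and noise fields.*

*Then for every $\delta>0$ there is $c_\delta>0$ such that, for all Λ,*
$$\liminf_{\tau\to\infty}\tau\,\mathcal R_\tau(B)\ge c_\delta(1+D)^{m(\theta,u)-\delta}.\tag{7}$$
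*In case (i), $c_\delta$ does not depend on Δ.*

On a small neighbourhood of θ, correlations of order at most $m(\theta)$ suffice for (3). The two theorems then give the same exponent.

**Corollary.** *Let θ be interior to Θ. Suppose that the noise field is the same throughout Θ, or that (ii) holds. For every sufficiently small closed ball $B$ around θ, every $\Delta\le\Delta_0(B)$ and every $\delta>0$,*
$$c_\delta(1+D)^{m(\theta)-\delta}\le\liminf_{\tau\to\infty}\tau\mathcal R_\tau(B)\le\limsup_{\tau\to\infty}\tau\mathcal R_\tau(B)\le C(1+D)^{m(\theta)},$$
*with constants independent of Λ.*

For independent samples, the link between the first informative moment and the cost of strong noise is known from multi-reference alignment [10]. Our calculation on short windows follows that idea. The additional difficulty here is that a single trajectory is dependent, and its length tends to infinity at fixed $D$. We handle this by reducing the score of the whole record to a sum of scores of short windows.

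**Non-linear forces –** The exponent can be bounded or computed in standard cases.

**Proposition 2.**

*(a) If the fields are polynomials of degree at most $p$, with $p\ge2$, then $m_\Theta\le2p$.*

*(b) Suppose that $F_\theta$ is linear and $a_\theta$ is constant. Let $u$ change only the force, by $\dot F$. Let ρ be the lowest degree of a polynomial $q$ with $\pi_\theta(q\dot F)\ne0$. Then $m(\theta,u)=\rho+1$. Every positive integer occurs in this way.*

*(c) Let $F=-\omega^2x-\gamma v-sx^3$ with constant $a$. Let Θ be a small box around $(\omega^2,\gamma,a,s)=(1,1,2,0)$, restricted to $s\ge0$. Then (6) holds with exponent $4$, and (7) holds on Θ with exponent $4-\delta$.*

In case (c), the recording time needed for high precision grows as the eighth power of the error amplitude, up to an arbitrarily small change of exponent.

In summary, a small fixed frame interval and arbitrarily large centred errors are compatible with the parametric rate $1/\tau$, and the cost of large errors is set by the first informative correlation. Unlike ULI, the estimator (5) requires the true fields to lie in the chosen family, and it is not in closed form. We do not optimize the constants or the threshold $\Delta_0$, and the loss δ in (7) remains.

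---

# Supplementary Material

Section 1 establishes the regularity of the correlations. Section 2 proves Proposition 1 and Theorem 1, Section 3 proves Theorem 2, and Section 4 treats the examples.

## 1 Regularity of the correlation functions

The generator is $L_\theta=v\cdot\nabla_x+F_\theta\cdot\nabla_v+\frac12a_\theta:\nabla_v^2$. A subset of $\mathcal P$ is *bounded* if, for each derivative, one bound $Cw^p$ holds for all its members. Estimates of the following type go back to Talay [11].

**Lemma 1.** *Let $f$ range over a bounded subset of $\mathcal P$. For each $N$, the functions $(1+t)^N(P_t^\theta f-\pi_\theta f)$, with $t\ge0$ and $\theta\in\Theta$, form a bounded subset of $\mathcal P$.*

*Proof.* We use Hörmander's interior estimate in its uniform form [12]. For each $k$ there is $k'$ with the following property. Suppose that $\tilde a\ge I/2$ and
$$(\partial_t-v\cdot\nabla_x-\tilde F\cdot\nabla_v-\tfrac12\tilde a:\nabla_v^2)\psi=g$$
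in distributions on the unit ball $B_1\subset\mathbb R^{1+2d}$. Then
$$\|\psi\|_{C^k(B_{1/2})}\le C\big(\|\psi\|_{L^1(B_1)}+\|g\|_{C^{k'}(B_1)}\big),\tag{S1}$$
where $C$ depends only on $k$, $d$ and a bound on the $C^{k'}$ norms of the coefficients. The same holds for the adjoint equation.

The function $\psi=P_tf-\pi f$ solves $(\partial_t-L)\psi=0$ for $t>0$. Extend it to $t<0$ by $\sum_{j\le k'+1}t^jL^j(f-\pi f)/j!$. The extension solves the equation with the $C^{k'}$ source
$$g=-\mathbf 1_{t<0}\,t^{k'+1}L^{k'+2}f/(k'+1)! .$$
Around $(t_0,z_0)$, set $\sigma_0=\sigma(z_0)$ and change variables by
$$t=t_0+\epsilon^2t',\qquad x=x_0-\epsilon^2t'v_0+\epsilon^3\sigma_0x',\qquad v=v_0+\epsilon\sigma_0v'.$$
The equation keeps its form, with $\tilde a=\sigma_0^{-1}a\sigma_0^{-1}$ and $\tilde F=\epsilon\sigma_0^{-1}F$. Take $\epsilon=c\,w(z_0)^{-p}$ with $c$ small and $p$ large. By (A1), $\tilde a-I$ and $\tilde F$ are then small in $C^{k'}(B_1)$.

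Apply (S1), bounding ψ by (A2). The source vanishes on $B_1$ when $t_0\ge1$. Undoing the scaling costs a power of $w(z_0)$. ∎

Lemma 1 and Itô's formula give, for $f\in\mathcal P$,
$$\begin{aligned}P_{t'}^\theta f-P_t^\theta f&=\int_t^{t'}P_s^\theta L_\theta f\,ds,\\ P_t^{\theta'}f-P_t^\theta f&=\int_0^tP_{t-s}^{\theta'}(L_{\theta'}-L_\theta)P_s^\theta f\,ds,\\ \pi_{\theta'}f-\pi_\theta f&=\int_0^\infty\pi_{\theta'}\big((L_{\theta'}-L_\theta)P_s^\theta f\big)\,ds.\end{aligned}\tag{S2}$$
The last integral converges because generators annihilate constants.

Since $L_\theta$ is affine in θ, iterating (S2) gives Taylor expansions of every order, with remainders controlled in $\mathcal P$. Therefore, for $f_i\in\mathcal P$,
$$\mathbb E_\theta\prod_if_i(z(t_i))=\pi_\theta\big(f_1P^\theta_{t_2-t_1}(f_2\cdots)\big)$$
is smooth on $\Theta\times\{t_1\le\dots\le t_l\}$, up to the boundary. Each θ-derivative of a semigroup costs at most the length of its time interval. In particular,
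$$|\nabla_\theta^2M|\le C_l(1+t_l-t_1)^2.\tag{S3}$$

We need two further facts. First, since σ is invertible, the control system associated with (1) can join any two states. By the support theorem, the transition laws and $\pi_\theta$ have full support.

Second, (A2) shows that the β-mixing coefficient satisfies $\beta(t)=O(t^{-N})$ for every $N$, uniformly in θ. For variables depending on portions of the path separated by a time $t$, Davydov's inequality [13] gives
$$|\operatorname{Cov}(U,V)|\le C\beta(t)^{1-1/p-1/q}\|U\|_p\|V\|_q\qquad(1/p+1/q<1).\tag{S4}$$
Adjoining independent errors to the path does not change β.

## 2 Derivation of the error bound

### 2.1 A finite list of correlations

We first show that the full collection (2) separates points and tangent vectors. We treat two cases together.

- All correlations agree at θ and θ′. Put $u=\theta'-\theta$ and $\nu=\pi_{\theta'}-\pi_\theta$.
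- All correlations have zero derivative at θ along $u$. Put $\theta'=\theta$ and $\nu=\partial_u\pi_\theta$.

In both cases ν is a linear functional on $\mathcal P$ that is bounded on bounded sets. Write $\dot F=\partial_uF$ and $\dot a=\partial_ua$. We claim that $u=0$.

At distinct times, differentiating (2) in $t_i$ replaces $x(t_i)$ by $v(t_i)$. Letting times merge, we obtain $\pi(qP_tq')$ for all polynomials $q,q'$. Differentiating at $t=0$ gives $\pi(qLq')$. Now
$$Lv_\mu=F_\mu,\qquad L(v_\mu v_{\mu'})=v_\mu F_{\mu'}+v_{\mu'}F_\mu+a_{\mu\mu'}.$$
Hence the difference, or the derivative, of $\pi(q)$, $\pi(qF)$ and $\pi(qa)$ vanishes:
$$\nu(q)=0,\qquad \nu(qF_\theta)+\pi_{\theta'}(q\dot F)=0,\qquad \nu(qa_\theta)+\pi_{\theta'}(q\dot a)=0.\tag{S5}$$
These identities use only correlations of order at most $\deg q$, $\deg q+1$ and $\deg q+2$, respectively.

For polynomial fields, the first identity removes the ν terms from the other two. Taking for $q$ the entries of $\dot F$ and $\dot a$ gives
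$$\pi_{\theta'}(|\dot F|^2+|\dot a|^2)=0.\tag{S6}$$

For $w=e^{|z|}$, a bounded functional that vanishes on polynomials vanishes on all of $\mathcal P$. To see this, say that $f_N$ approximates $f$ if $N(f-f_N)$ is bounded in $\mathcal P$. A bounded functional passes to the limit along such a sequence. We use three approximations in turn:

1. $e^{i\omega\cdot z}$ is approximated by its Taylor polynomials.
2. A smooth periodic function is approximated by its Fourier sums.
3. Any $f\in\mathcal P$ is approximated by cutting it off smoothly between radii $N$ and $2N$ and extending it with period $10N$.

Apply this fact first to ν, and then to $f\mapsto\pi_{\theta'}(f\dot F)$ and $f\mapsto\pi_{\theta'}(f\dot a)$. We again obtain (S6). Full support gives $\dot F=0$ and $\dot a=0$, so $u=0$.

Thus every pair $(\theta,u)$ with $|u|=1$ is detected by some correlation. By continuity we can take its times distinct. By compactness, a finite list detects all such pairs. Taylor's formula then gives (3) whenever $|\theta-\theta'|$ is below some $\epsilon>0$.

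The pairs with $|\theta-\theta'|\ge\epsilon$ form a compact set, and finitely many further correlations separate them. This proves Proposition 1. ∎

At a fixed θ, some finite list of order at most $m(\theta)$ has injective derivative. It satisfies (3) on a small neighbourhood of θ in Θ. This is the local statement used in the Corollary.

### 2.2 Proof of Theorem 1

Choose $\Delta_0$ so that the times within each entry of $T$ are at least $4\Delta_0$ apart. The $i$th factor of $U_j$ uses frames within $\Delta_0$ of the time $j\Delta+t_i$. Different factors therefore use frames at least $r$ apart, and are conditionally independent given the path. It follows that $\mathbb E[U_j\mid\text{path}]$ is the error-free version of $U_j$, and
$$\mathbb E_\theta\hat T=T_\Delta(\theta).$$

Each entry of $T_\Delta$ is an average of correlations at times within $\Delta_0$ of those in $T$. By Sec. 1, $|\nabla_\theta T_\Delta-\nabla_\theta T|\le C\Delta_0$. Decrease $\Delta_0$ until this is at most $c_0/2$. Since Θ is convex, $T_\Delta$ satisfies (3) with constant $c_0/2$. The definition (5) then gives
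$$|\hat\theta-\theta|\le\frac4{c_0}|\hat T-T_\Delta(\theta)|.\tag{S7}$$

It remains to bound the variance of $\hat T$. Since Θ is bounded, we may assume that τ exceeds a fixed constant, and use any point of Θ on shorter records. Each average then has $n\ge\tau/(2\Delta)$ terms.

Each component of a locally averaged error has conditional variance at most $2r\Lambda/b\le4D/\Delta_0$. Conditional independence of the factors and the moment bounds in (A2) give
$$\mathbb EU_j^2\le C(1+D)^{m_\Theta}.$$
Given the path, $U_j$ and $U_{j'}$ are independent once $|j-j'|\Delta$ exceeds a fixed constant. Hence
$$\mathbb E\operatorname{Var}(\hat T\mid\text{path})\le\frac{C(1+D)^{m_\Theta}}{n\Delta}.$$

The conditional means of the $U_j$ have bounded fourth moments. By (S4), their covariances sum over all lags to at most $C/\Delta$. Thus $\operatorname{Var}\mathbb E[\hat T\mid\text{path}]\le C/(n\Delta)$. Together with (S7), this proves (6). ∎

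## 3 Derivation of the lower bound

Write $m=m(\theta,u)$, and consider the models $\theta+su\in B$ for $0\le s\le s_1$. We bound the Fisher information about $s$. All constants below are uniform in $s$ and τ. In case (i) they are also uniform in Δ.

### 3.1 Scores

There is a functional $H_1$ of the path on $[0,\Delta]$ such that
$$\partial_sP_\Delta f(z)=\mathbb E_z[f(z(\Delta))H_1]\qquad(f\in\mathcal P).$$

In case (i), (S2) and the Itô isometry give $H_1=\int_0^\Delta(\sigma^{-1}\dot F)\cdot dW$, where $\dot W=\xi$.

In case (ii), the left side equals $\mathbb E_z[\nabla f(z(\Delta))\cdot\partial_sz(\Delta)]$. Hörmander's condition holds with first brackets. By [14], the inverse Malliavin determinant of $z(\Delta)$ has moments of all orders, polynomially bounded in $z$. Malliavin integration by parts then gives $H_1$, with moments of the same kind.

Let $H_j$ be the corresponding variable on the $j$th frame interval, for $j\in\mathbb Z$. Taking $f=1$ shows that these are martingale differences.

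Divide time into blocks $((k-1)\ell,k\ell]$, where $\ell\ge1$ is a multiple of Δ. Let $R_k$ be the sum of the $H_j$ in block $k$. Burkholder's inequality gives
$$\|R_k\|_p\le C_p\sqrt\ell\qquad\text{for all }p.\tag{S8}$$

By adding less than one block of data, we may assume that the record consists of blocks $1,\dots,n$. For a set $I$ of blocks, let $E_I$ denote conditional expectation given the recorded data in $I$. The score of those data is
$$G_I=\sum_{k\in\mathbb Z}E_IR_k .\tag{S9}$$
Terms later than $I$ vanish. Earlier terms are summable in every $L^p$, by (S4) and duality.

To verify (S9), differentiate the expectation of a product $f$ of $\mathcal P$-functions of the sampled states. Each transition contributes $\mathbb E[fH_j]$. For the initial law, iterate
$$\partial_s\pi=(\partial_s\pi)P_\Delta+\pi\,\partial_sP_\Delta .$$
The remainder tends to zero by Lemma 1. Hence
$$\partial_s\mathbb Ef=\sum_j\mathbb E[fH_j].\tag{S10}$$
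This gives $\partial_s\mathbb Eg=\mathbb E[gG_I]$ for Fourier exponentials $g$ of the data in $I$. By uniqueness of Fourier transforms of finite measures, the identity integrated in $s$ holds for all bounded measurable $g$.

Write $E$ and $G$ for $E_I$ and $G_I$ when $I$ is the whole record. Taking $\ell\in[1,2]$ gives $\mathbb EG^2\le C\tau$ for $\tau\ge1$. This suffices when $D$ is bounded.

From now on $D$ is large and $\delta\le1$. Choose
$$\alpha=\frac{\delta}{4m+4},\qquad D^\alpha\le\ell\le2D^\alpha,\qquad 0\le s\le s_0:=\min(s_1,D^{-m}).$$
We call a quantity *negligible* if its $L^4$ norm is $O(D^{-N})$ for every $N$.

### 3.2 Truncation and change of measure

We use the following stability property of conditional expectations. Suppose that two laws $P,P'$ of a pair $(R,U)$, with $|R|\le\ell$, are within ε in total variation. Let $\psi,\psi'$ be their regression functions of $R$ on $U$. Then
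$$\int|\psi-\psi'|\,dP_U\le\int|\psi\,dP_U-\psi'dP'_U|+\ell\int|dP_U-dP'_U|\le C\ell\epsilon.\tag{S11}$$
Their $L^4$ distance is therefore at most $C\ell\epsilon^{1/4}$.

Consider at most three consecutive blocks. Truncating a variable that satisfies (S8) to $[-\ell,\ell]$ changes it negligibly. Also, the probability that $|x|$ exceeds ℓ during these blocks is $O(\ell^{-N})$ for every $N$, because $x$ and $v$ have all moments.

By (S11), we may thus replace each position entering the data by its projection on the ball of radius ℓ. This changes the conditional expectations below only negligibly. The hidden path itself is left unchanged.

After division by $\sqrt\Lambda$, the data in these blocks form a vector $Y=\zeta+g$, where $g$ is standard Gaussian and
$$|\zeta|\le\kappa:=(3\ell^3/D)^{1/2}\le CD^{-1/4}\le1.$$
Let $Q$ be the law under which $Y$ is standard Gaussian and independent of the path. The likelihood ratio with respect to $Q$ is
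$$\mathcal L=\exp(\zeta\cdot Y-|\zeta|^2/2).$$

Both $\mathcal L$ and $1/\mathcal L$ are bounded in every $L^p(Q)$. By Jensen's inequality, so are all conditional means of $\mathcal L$ and their reciprocals. By the Cauchy–Schwarz inequality, an $L^p$ norm under either law is at most a constant times the $L^{2p}$ norm under the other.

### 3.3 Short windows

**Lemma 2.** *If $I$ consists of at most three consecutive blocks, then $\|G_I\|_4\le C\ell^{2m+2}D^{-m/2}$.*

*Proof.* Put $S=\sum_k\mathbb E[R_k\mid\text{path over }I]$. Then $G_I=E_IS$, and $S$ satisfies (S8).

Let $f$ be a monomial of degree less than $m$ in the positions sampled in $I$. By (S10), $\mathbb E[Sf]=\partial_s\mathbb Ef$. This vanishes at $s=0$, by the definition of $m$. Hence (S3) gives
$$|\mathbb E[Sf]|\le Cs\ell^2\le C\ell^2D^{-m}.\tag{S12}$$
Truncate as in Sec. 3.2, which preserves this bound. By Bayes' formula,
$$E_IS=\frac{\mathbb E_Q[S\mathcal L\mid Y]}{\mathbb E_Q[\mathcal L\mid Y]}.$$

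Taylor's formula in the amplitude of ζ gives, in every $L^p(Q)$,
$$\mathcal L=\sum_{j<m}\frac{\langle\zeta^{\otimes j},\mathrm{He}_j(Y)\rangle}{j!}+O(\kappa^m),$$
where $\mathrm{He}_j$ is the Hermite tensor. The remainder contributes $O(\ell\kappa^m)$ to the numerator.

By Gaussian hypercontractivity, the $j$th term contributes at most a constant times the Hilbert–Schmidt norm of $\mathbb E[S\zeta^{\otimes j}]$. The vector ζ has at most $3d\ell/\Delta$ coordinates. By (S12), this norm is therefore at most
$$C(3d\ell/D)^{j/2}\ell^2D^{-m}.$$
Hölder's inequality and the bounds of Sec. 3.2 finish the proof. ∎

### 3.4 Locality

Let $N_k=\{k-1,k,k+1\}$. For $J\subset N_k$, let $\tilde E_JR_k$ be the conditional mean of $R_k$ given the data in $J$ and the two end states
$$e=\big(z((k-2)\ell),\,z((k+1)\ell)\big).$$
Conditioning on a hidden boundary state is a device used by Birch for entropy rates [15].

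**Lemma 3.** *The difference $\tilde E_JR_k-E_JR_k$ is negligible.*

*Proof.* Truncate as in Sec. 3.2, and fix an integer $K$. Cut each of the blocks $k\pm1$ into $K$ equal time intervals. Let $A_i$ be the union of the $i$th intervals on the two sides, counted outwards from block $k$.

For $\lambda\in[0,1]^K$, multiply the signal ζ in $A_i$ by $\lambda_i$. Denote the resulting law by $P^\lambda$ and its likelihood ratio by $\mathcal L_\lambda$. The bounds of Sec. 3.2 hold uniformly in λ. Define
$$\phi(\lambda)=\frac{\mathbb E_Q[R_k\mathcal L_\lambda\mid Y,e]}{\mathbb E_Q[\mathcal L_\lambda\mid Y,e]}-\frac{\mathbb E_Q[R_k\mathcal L_\lambda\mid Y]}{\mathbb E_Q[\mathcal L_\lambda\mid Y]}.$$
Then $|\phi|\le2\ell$, and we must bound $\phi(1,\dots,1)$.

Differentiation in $\lambda_i$ multiplies $\mathcal L_\lambda$ by $\zeta_{A_i}\cdot Y_{A_i}-\lambda_i|\zeta_{A_i}|^2$. This factor is $O(\kappa)$ in every $L^p(Q)$ and does not involve the other $\lambda_j$. The quotient rule and Hölder's inequality give
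$$\|\partial_{\lambda_1}\cdots\partial_{\lambda_K}\phi\|_{L^p(Q)}\le C_{K,p}\,\ell\kappa^K.$$
Integrating over the cube gives the same bound for the alternating sum of φ over its vertices.

At every vertex other than $(1,\dots,1)$, some $\lambda_i$ is zero. The data in $A_i$ are then pure noise. Call the data between the two pieces of $A_i$ the inner data. Under $P^\lambda$, the pair ($R_k$, inner data) is within $C\beta(\ell/K)$, in total variation, of being independent of $e$ and the remaining data.

Under exact independence, both terms of $\phi(\lambda)$ would equal the regression of $R_k$ on the inner data. Thus (S11) gives
$$\|\phi(\lambda)\|_{L^1(P^\lambda)}\le C\ell\beta(\ell/K).$$
Since $|\phi|\le2\ell$, it follows that $\phi(\lambda)$ is $O(D^{-N})$ in every $L^p(Q)$, for every $N$.

Consequently $\|\phi(1,\dots,1)\|_4\le C_K\ell\kappa^K+O(D^{-N})$. As $K$ is arbitrary, the lemma follows. ∎

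### 3.5 Summation along the trajectory

Given $e$, the path and errors inside $N_k$ are independent of those outside. For every set $I$ of blocks, therefore,
$$E_IR_k=E_I\big(\tilde E_{I\cap N_k}R_k\big).\tag{S13}$$
By Lemma 3, $E_IR_k-E_{I\cap N_k}R_k$ is negligible.

For a set $I$ of at most three consecutive blocks, define
$$\tilde G_I=\sum_kE_{I\cap N_k}R_k.$$
At most five terms are non-zero. In (S9), the terms with $I\cap N_k=\emptyset$ are separated from $I$ by at least a full block, so their sum is negligible by (S4). Hence $\tilde G_I-G_I$ is negligible, and $\tilde G_I$ obeys the bound of Lemma 2.

We now use the exact identity
$$\sum_kE_{N_k}R_k=\sum_j\big(\tilde G_{N_j}-\tilde G_{\{j,j+1\}}\big).\tag{S14}$$
To check it, fix $k$. The non-empty sets $N_j\cap N_k$ are
$$\{k-1\},\quad\{k-1,k\},\quad N_k,\quad\{k,k+1\},\quad\{k+1\}.$$
The non-empty sets $\{j,j+1\}\cap N_k$ are the same, except that $N_k$ is missing.

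For $0\le k\le n+1$, put
$$\Xi_k=\big(\tilde E_{N_k}R_k-E_{N_k}R_k\big)+\tilde G_{N_k}-\tilde G_{\{k,k+1\}}.$$
By (S13) and (S14),
$$G=E\Big[\sum_{k=0}^{n+1}\Xi_k\Big]+\sum_{k<0}ER_k,$$
and the last sum is negligible.

Each $\Xi_k$ is centred and depends only on the path and errors on $[(k-2)\ell,(k+1)\ell]$. Lemmas 2 and 3 give $\|\Xi_k\|_4\le C\ell^{2m+2}D^{-m/2}$. By (S4) with $p=q=4$, for $\tau\ge\ell$,
$$\mathcal I:=\sup_{0\le s\le s_0}\mathbb EG^2\le Cn\,\ell^{4m+4}D^{-m}\le C\tau D^{-m+\delta}.\tag{S15}$$

Finally, let $\tilde\theta$ be an estimator with risk at most $\mathcal R$ on $B$. Let $\tilde s$ be the projection of $u\cdot(\tilde\theta-\theta)$ onto $[0,s_0]$, where we take $s_0=s_1$ when $D$ is bounded. Its bias is at most $\sqrt{\mathcal R}$, and
$$|\partial_s\mathbb E\tilde s|=|\operatorname{Cov}(\tilde s,G)|\le\sqrt{\mathcal R\mathcal I}.$$
Integration over $[0,s_0]$ gives $s_0-2\sqrt{\mathcal R}\le s_0\sqrt{\mathcal R\mathcal I}$, that is,
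$$\mathcal R\ge(\sqrt{\mathcal I}+2/s_0)^{-2}.$$
Insert (S15), or $\mathcal I\le C\tau$ when $D$ is bounded, and let $\tau\to\infty$. This proves (7). ∎

## 4 Model details

### 4.1 Verification of the mixing assumption

Assume (A1). Suppose there are smooth functions $V_\theta\ge1$ such that, uniformly in θ,
$$cw^c\le V_\theta\le Cw^C,\qquad L_\theta V_\theta^p\le C_p-c_pV_\theta^p\quad(p\ge1),\tag{S16}$$
with positive constants. We show that (A2) follows.

Non-explosion and the moment bounds are immediate from (S16). The time-one transition law is weakly continuous in $(\theta,z)$. Its densities are locally equicontinuous by the adjoint form of (S1), so it is continuous in total variation.

Each density is positive on an open dense set, so any two of them overlap. By compactness, the overlap is uniform for $\theta\in\Theta$ and starting points in a compact set.

Harris' theorem [16] states that such overlap on the sublevel sets of a Lyapunov function gives $\|P_t(z,\cdot)-\pi\|_{TV}\le Ce^{-ct}V(z)$. Its constants depend only on the overlap and drift constants. The Cauchy–Schwarz inequality and the moment bounds now give (A2).

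Two classes satisfy (S16).

- Suppose that $(v,F_\theta)=A_\theta z+\text{a bounded term}$, every $A_\theta$ is stable, and $a_\theta$ is bounded. Take $w=e^{|z|}$ and $V_\theta=\exp\sqrt{1+z\cdot S_\theta z}$, where $A_\theta^TS_\theta+S_\theta A_\theta=-I$. Then $LV^p\le(C_p-c_p|z|)V^p$.
- For the Duffing family, take $w=1+|z|$ and $V=1+\frac12v^2+\frac12\omega^2x^2+\frac14sx^4+\epsilon xv$, with ε small. Then $LV\le C-cV$ and $|\partial_vV|^2\le CV$, uniformly down to $s=0$.

### 4.2 Proof of Proposition 2

(a) The argument of Sec. 2.1 needs the first identity of (S5) for $\deg q\le2p$, and the other two for $\deg q\le p$. These use correlations of order at most $\max(2p,p+2)=2p$.

(b) The process at θ is Gaussian, and $P_t$ does not increase the degree of a polynomial. By (S2), the derivative of a correlation of order $l$ is a sum of integrals of terms $\mathbb E[\dot F(z(t))\cdot\Psi_t]$. Here $\Psi_t$ is a polynomial of degree at most $l-1$ in the process. Its conditional mean given $z(t)$ is again a polynomial of degree at most $l-1$. The derivative therefore vanishes for $l\le\rho$.

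Suppose that it also vanished for all correlations of order $\rho+1$. Since $F_\theta$ is linear, (S5) would give $\pi_\theta(q\dot F)=0$ for all $q$ of degree at most ρ. This contradicts the definition of ρ.

To obtain any prescribed ρ, take $F_\theta=-x-v$ and $a=2$, so that π is standard Gaussian. Let $\dot F=e^{x^2/2}\chi^{(\rho)}(x)$, where χ is a non-negative smooth bump function. Integration by parts shows that this perturbation has the required value of ρ.

(c) Let $\theta=(1,1,2,0)$. Suppose that all correlations of order at most 4 have zero derivative along $u$. Since $F_\theta$ is linear and $\dot F$ is at most cubic, (S5) with $q=\dot F$ gives $\dot F=0$. With $q=1$ it gives $\dot a=0$. Thus $m(\theta)\le4$, and Theorem 1 holds with exponent 4 on a small box.

The direction $(-3,0,0,1)$ points into Θ and has $\dot F=3x-x^3$. This is a Hermite polynomial of degree three. Part (b) gives $m(\theta,u)=4$, and Theorem 2(i) applies. ∎

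### 4.3 Failure of identification at a large frame interval

Identify $\mathbb R^2$ with $\mathbb C$. Take $a=I$ and
$$F_\theta=-(1-3i\theta)x-(3-2i\theta)v,\qquad\theta\in[-1,1].$$
A characteristic root $i\omega$ with ω real would require $\omega=\theta$ and $1+\theta^2=0$. No root crosses the imaginary axis, and the model at $\theta=0$ is stable. Hence all these models are stable, and (A1) and (A2) hold.

At $\theta=\pm1$ the stationary solution has the law of $e^{\pm it}x_0(t)$, where $\ddot x_0+3\dot x_0+2x_0=\xi$. When the frame interval equals the number π, both models produce the frames $(-1)^jx_0(j\Delta)$. No estimator can distinguish them, even without measurement errors.
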